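\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{H}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Beyond the square-root bound for binary\\ and constant-weight \(B_2\) codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1969 Lindstr\"om constructed binary \(B_2\) codes of length \(n\) with about \(2^{n/2}\) words. We prove that this is not the right order of magnitude: for every sufficiently large \(n\) there is a binary \(B_2\) code with at least \(\frac1{64}(n/\log n)^{1/4}\,2^{n/2}\) words. The codes are obtained by expurgating the solution set of a random equation over a finite field. Their asymptotic rate is still \(1/2\).

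For codes of constant composition the same construction can give an exponential gain. We show that the rate exceeds \(\Ent(X)/2\) whenever \(\Ent(X-Y)>\frac32\Ent(X)\), where \(X\) and \(Y\) are independent and distributed according to the composition. For binary \(B_2\) codes of any relative weight \(\alpha\in(0,1)\) other than \(1/2\), we obtain a rate strictly larger than both \(h(\alpha)/2\) and the random coding bound. We also improve the known lower bounds on the rate of \(q\)-ary \(\bar2\)-separable codes for every \(q\ge3\).
\end{abstract}

\section{Introduction}

Write \([0,q-1]\) for the set of integers from \(0\) to \(q-1\). Throughout, \(\log\) is the binary logarithm, \(\Ent\) is Shannon entropy in bits, \(h\) is the binary entropy function, and \(|v|\) is the Hamming weight of a word \(v\).

\begin{definition}
A set \(C\subset\Z^N\) is a \(B_2\) code, or Sidon set, if \(x+w=y+z\) with \(x,y,z,w\in C\) implies \(\{x,w\}=\{y,z\}\). For a finite set \(\Omega\subset\Z^N\), let \(B(\Omega)\) be the largest size of a \(B_2\) code contained in \(\Omega\). We put \(F(n)=B(\{0,1\}^n)\).
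\end{definition}

Lindstr\"om \cite{Lindstrom69} proved that \(F(n)\ge2^{\lfloor n/2\rfloor}\). Later work has mostly concerned upper bounds. Cohen, Litsyn, and Z\'emor \cite{CLZ} showed that \(F(n)\le2^{0.5753n}\) for large \(n\), and larger alphabets are treated in \cite{Lindstrom72,GuFanMiao,Wang,DellaFioreDalai,DellaFiore}. To our knowledge, Lindstr\"om's lower bound has never been improved by more than a constant factor. Constant-weight \(B_2\) codes were studied by Sima, Li, Shomorony, and Milenkovic \cite{Sima}. Their upper bound was sharpened by Della Fiore \cite{DellaFiore}, whose comparison with their construction shows a wide gap.

There are two general ways of finding a large \(B_2\) code in a set \(\Omega\). The first maps a large part of \(\Omega\) injectively into a finite group, preserving additive relations, and pulls back an algebraic Sidon set. This gives the square-root bound \(B(\Omega)\ge c|\Omega|^{1/2}\) of Koml\'os, Sulyok, and Szemer\'edi \cite{KSS}; see \cite{BailleulRiblet,PachZakharov} for recent versions. The second samples words independently and deletes one word from each forbidden quadruple, as in \cite{GaoGe,GuFanMiao}. We call its outcome the random coding bound.

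Our idea is to pull back an algebraic Sidon set through a map that is far from injective, and to keep the collisions. If two selected words \(x,y\) have the same image, they do harm only when \(y-x\) can be added to some other selected word without leaving \(\Omega\). In the binary cube, that other word must agree with \(x\) wherever \(x\) and \(y\) differ. Among roughly \(2^{n/2}\) selected words, this is unlikely once \(x\) and \(y\) are at distance somewhat more than \(n/2\). A simplex code lets us arrange this for almost all colliding pairs, and we obtain
\[
F(n)\ge\frac1{64}\Big(\frac{n}{\log n}\Big)^{1/4}2^{n/2}
\]
for all sufficiently large \(n\) (Theorem~\ref{thm:binary}). In particular \(F(n)/2^{n/2}\to\infty\). For sums modulo \(2\), counting shows that the corresponding ratio is bounded. So the use of real sums changes the order of magnitude of the optimal code. Whether \(F(n)\) has exponential rate larger than \(1/2\) remains open.

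When the composition of the codewords is prescribed, the gain can be exponential. It is governed by the entropy of the i.i.d.\ difference \(X-Y\), the quantity that is maximized in \cite{DellaFioreDalai,DellaFiore} to obtain upper bounds. We prove a single-letter lower bound that contains both classical bounds (Theorem~\ref{thm:types}). It exceeds the square-root bound whenever \(\Ent(X-Y)>\frac32\Ent(X)\). A fair bit satisfies this condition with equality, and every biased nonconstant bit satisfies it strictly. As a result, we improve the rate of binary constant-weight \(B_2\) codes at every relative weight in \((0,1)\) except \(1/2\) (Theorem~\ref{thm:cw}). The same bound improves the rates of \(q\)-ary \(\bar2\)-separable codes in \cite{GaoGe,GuFanMiao,QianWangGe} for every \(q\ge3\) (Theorem~\ref{thm:sep}). All these results are existence results, and the codes are not explicit.

Section~\ref{sec:construction} describes the construction, and Section~\ref{sec:binary} applies it to the binary cube. Section~\ref{sec:types} derives the single-letter bound, which is evaluated for constant-weight codes in Section~\ref{sec:cw} and for separable codes in Section~\ref{sec:sep}. Section~\ref{sec:numerics} compares the resulting rates with earlier ones.

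\section{Codes from a sum--product equation}
\label{sec:construction}

Let \(Q\) be a prime power. Take group homomorphisms
\[
\lambda:\Z^N\to(\F_Q,+),\qquad \mu:\Z^N\to(\F_Q^*,\cdot),
\]
and constants \(a\in\F_Q\), \(b\in\F_Q^*\). Define
\begin{equation}
S=\{x\in\Z^N:\ a+\lambda(x)=b\,\mu(x)\}.
\label{eq:S}
\end{equation}
This is a preimage of the classical Sidon set \(\{(t,t):t\in\F_Q^*\}\) in \(\F_Q\times\F_Q^*\); see \cite{Ruzsa,EberhardManners}. The first lemma is the usual proof that the latter set is Sidon.

\begin{lemma}
\label{lem:collision}
If \(x,y,z,w\in S\) and \(x+w=y+z\), then at least one of \(y-x\) and \(z-x\) belongs to \(\ker\lambda\cap\ker\mu\).
\end{lemma}

\begin{IEEEproof}
For \(x\in S\), let \(t_x\) be the common value of the two sides in \eqref{eq:S}. The left side gives \(t_x+t_w=t_y+t_z\), and the right side gives \(t_xt_w=t_yt_z\). Hence
\[
(t_x-t_y)(t_x-t_z)=t_x^2-t_x(t_x+t_w)+t_xt_w=0.
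\]
If \(t_x=t_y\), then \(\lambda(y-x)=0\) and \(\mu(y-x)=1\). The case \(t_x=t_z\) is the same.
\end{IEEEproof}

We shall choose \(\mu\) uniformly at random, so that its values on the unit vectors are independent and uniform in \(\F_Q^*\).

\begin{lemma}
\label{lem:random}
Let \(d,e\in\Z^N\) have entries of absolute value at most \(q-1\). If \(d\ne0\), then
\[
\Prob\big(\mu(d)=1\big)\le\frac{q-1}{Q-1}.
\]
If \(d\) and \(e\) are linearly independent over the reals, then for every \(c\in\F_Q\),
\[
\Prob\big(\mu(d)=1,\ \mu(e)=c\big)\le\frac{2(q-1)^2}{(Q-1)^2}.
\]
\end{lemma}

\begin{IEEEproof}
We may assume \(c\neq0\). Identify \(\F_Q^*\) with \(G=\Z/(Q-1)\Z\). A nonsingular integer \(j\times j\) matrix \(A\) defines an endomorphism of \(G^j\), whose kernel and cokernel have the same size. The cokernel is a quotient of \(\Z^j/A\Z^j\). Thus every element of \(G^j\) has at most \(|\det A|\) preimages.

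For the first claim, let \(A\) be a nonzero entry of \(d\). For the second, let \(A\) be a nonsingular \(2\times2\) submatrix of the matrix with rows \(d,e\), so that \(|\det A|\le2(q-1)^2\). In both cases, condition on the values of \(\mu\) at the remaining unit vectors.
\end{IEEEproof}

Now let \(\Omega\subset[0,q-1]^N\) contain no three collinear points. This holds for any subset of a Euclidean sphere, and in particular for the binary cube. Let
\[
\nu(d)=|\{x\in\Omega:\ x+d\in\Omega\}|
\]
be the number of representations of \(d\) as a difference of two elements of \(\Omega\).

Fix \(\lambda\), choose \(a,b,\mu\) independently and uniformly, and put \(C_0=S\cap\Omega\). For \(d\in\ker\lambda\setminus\{0\}\), call a word \(x\in C_0\) \emph{\(d\)-bad} if
\[
x+d\in\Omega,\qquad \mu(d)=1,\qquad\text{and}\qquad z+d\in\Omega\ \text{ for some } z\in C_0\setminus\{x\}.
\]
Let \(C\) consist of the words of \(C_0\) that are not \(d\)-bad for any \(d\).

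\begin{lemma}
\label{lem:B2}
The set \(C\) is a \(B_2\) code.
\end{lemma}

\begin{IEEEproof}
Suppose that \(x+w=y+z\) in \(C\) and \(\{x,w\}\ne\{y,z\}\). Then \(x\ne y\) and \(x\ne z\). By Lemma~\ref{lem:collision}, after exchanging \(y\) and \(z\) if necessary, \(d=y-x\) is a nonzero element of \(\ker\lambda\cap\ker\mu\). Both \(x+d=y\) and \(z+d=w\) lie in \(\Omega\). Therefore \(x\) is \(d\)-bad, a contradiction.
\end{IEEEproof}

It remains to estimate \(\E|C|\). Fix \(x\in\Omega\). For each pair \((b,\mu)\), exactly one value of \(a\) places \(x\) in \(C_0\). Thus \(\Prob(x\in C_0)=1/Q\), and conditionally on \(x\in C_0\) the pair \((b,\mu)\) is still uniform. Under this conditioning, \(t=b\mu(x)\) is independent of \(\mu\), and a word \(z\in\Omega\) belongs to \(C_0\) exactly when
\begin{equation}
\mu(z-x)=1+\lambda(z-x)/t.
\label{eq:member}
\end{equation}

Fix also \(d\in\ker\lambda\setminus\{0\}\) with \(x+d\in\Omega\). There are fewer than \(\nu(d)\) words \(z\ne x\) with \(z,z+d\in\Omega\). For each of them, \(d\) and \(z-x\) are linearly independent. Otherwise the points \(x,x+d,z,z+d\), at least three of which are distinct, would be collinear. Using \eqref{eq:member}, both parts of Lemma~\ref{lem:random}, and \(Q-1\ge Q/2\), we find
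\[
\Prob(x\text{ is \(d\)-bad}\mid x\in C_0)
\le\min\Big\{\frac{2(q-1)}{Q},\ \frac{8(q-1)^2\nu(d)}{Q^2}\Big\}
\le\frac{8(q-1)^2}{Q^2}\min\{Q,\nu(d)\}.
\]
For each \(d\) there are \(\nu(d)\) choices of \(x\). Summing over \(x\) and \(d\) bounds the expected number of deleted words, and proves the inequality on which the rest of the paper rests.

\begin{theorem}
\label{thm:oneshot}
Let \(\Omega\subset[0,q-1]^N\) contain no three collinear points. For every prime power \(Q\) and every homomorphism \(\lambda:\Z^N\to(\F_Q,+)\),
\begin{equation}
B(\Omega)\ge\frac{|\Omega|}{Q}-\frac{8(q-1)^2}{Q^3}\sum_{d\in\ker\lambda\setminus\{0\}}\nu(d)\min\{\nu(d),Q\}.
\label{eq:oneshot}
\end{equation}
\end{theorem}

If \(Q\ge q\) is prime and \(\lambda\) is uniform, each nonzero \(d\in\Omega-\Omega\) lies in \(\ker\lambda\) with probability \(1/Q\). Averaging \eqref{eq:oneshot} gives
\begin{equation}
B(\Omega)\ge\frac{|\Omega|}{Q}-\frac{8(q-1)^2}{Q^4}\sum_{d\ne0}\nu(d)\min\{\nu(d),Q\}.
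\label{eq:averaged}
\end{equation}
For comparison, independent sampling with probability \(1/Q\), followed by deletion, gives \(|\Omega|/Q-Q^{-4}\sum_{d\ne0}\nu(d)^2\). Up to the constant, the effect of the equation \eqref{eq:S} is to truncate one factor \(\nu(d)\) at \(Q\).

\section{An improved bound for binary \(B_2\) codes}
\label{sec:binary}

\subsection{Reduction to linear codes}

For the full cube we work in characteristic \(2\) and take \(\lambda\) to be the syndrome map of a linear code.

\begin{proposition}
\label{prop:linear}
Let \(W\subset\F_2^n\) be a linear code of dimension \(k<n\), and let \(v\) be uniform on \(W\). Then
\begin{equation}
F(n)\ge2^k\Big(1-8\cdot2^{2k-n}\,\E\min\{1,2^{k-|v|}\}\Big).
\label{eq:linear}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Take \(\Omega=\{0,1\}^n\) and \(Q=2^{n-k}\). Let \(\lambda\) be reduction modulo \(2\), followed by a linear map onto \(\F_Q\) with kernel \(W\). A vector \(d\in\{-1,0,1\}^n\) has \(\nu(d)=2^{n-|d|}\), and all other vectors have \(\nu(d)=0\). Each \(v\in W\) is the reduction of exactly \(2^{|v|}\) vectors in \(\{-1,0,1\}^n\). Hence the sum in \eqref{eq:oneshot} is at most
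\[
2^n\sum_{v\in W}\min\{2^{n-|v|},Q\}=2^{n+k}\,Q\;\E\min\{2^{k-|v|},1\}.
\]
Substituting this into \eqref{eq:oneshot} with \(q=2\) gives \eqref{eq:linear}.
\end{IEEEproof}

\subsection{A linear code with few light words}

We need a code of dimension slightly above \(n/2\) in which almost every word has weight well above \(n/2\). The average weight in a linear code is at most \(n/2\), so the weight distribution must be strongly skewed. We obtain the skew from a repeated simplex code.

Let \(n\) be large, and put \(L=\sqrt{n/\log n}\) and \(T=\sqrt{n\log n}\). Choose integers \(s\) and \(k\) with
\[
\frac{L}{16}<2^s\le\frac L8,\qquad 2k-n\in\{s-6,\,s-5\},
\]
and let \(m=n-k+s\). Then \(n/2\le m<n\).

Let \(V\subset\F_2^m\) be generated by an \(s\times m\) matrix in which every nonzero vector of \(\F_2^s\) occurs \(\lfloor m/(2^s-1)\rfloor\) times as a column, and all other columns are zero. This code has dimension \(s\), and each of its nonzero words has weight
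\begin{equation}
2^{s-1}\Big\lfloor\frac{m}{2^s-1}\Big\rfloor
\ge\frac m2+\frac{m}{2^{s+1}}-2^{s-1}
\ge\frac m2+2T-\frac L{16}.
\label{eq:simplex}
\end{equation}
The code
\[
W=V\times\F_2^{\,n-m}
\]
has dimension \(s+n-m=k\).

\begin{lemma}
\label{lem:light}
For all sufficiently large \(n\), a uniform word \(v\in W\) satisfies \(\E\min\{1,2^{k-|v|}\}\le2^{1-s}\).
\end{lemma}

\begin{IEEEproof}
Write \(v=(v',v'')\) with \(v'\in V\). The event \(v'=0\) has probability \(2^{-s}\). By Hoeffding's inequality and \(n-m\le n/2\),
\[
\Prob\Big(|v''|<\frac{n-m}{2}-T\Big)\le\exp\Big(-\frac{2T^2}{n-m}\Big)\le n^{-4}.
\]
Outside these two events, \eqref{eq:simplex} gives \(|v|\ge n/2+T-L/16\). Since \(k=n/2+O(\log n)\), this is at least \(k+T/2\) for large \(n\). The expectation is therefore at most
\[
2^{-s}+n^{-4}+2^{-T/2},
\]
which is at most \(2^{1-s}\) for large \(n\) because \(2^s\le\sqrt n\).
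\end{IEEEproof}

By Lemma~\ref{lem:light}, the term subtracted from \(1\) in \eqref{eq:linear} is at most \(8\cdot2^{s-5}\cdot2^{1-s}=1/2\). Consequently
\[
F(n)\ge2^{k-1}\ge\frac{2^{s/2}}{16}\,2^{n/2}\ge\frac{\sqrt L}{64}\,2^{n/2},
\]
and we have proved our main result.

\begin{theorem}
\label{thm:binary}
For every sufficiently large \(n\), there is a binary \(B_2\) code of length \(n\) with at least
\[
\frac1{64}\Big(\frac{n}{\log n}\Big)^{1/4}2^{n/2}
\]
codewords.
\end{theorem}

\subsection{The limit of the reduction}

No other choice of \(W\) in Proposition~\ref{prop:linear} improves the exponent \(1/4\).

\begin{proposition}
The right side of \eqref{eq:linear} is at most \(O\big((n\log n)^{1/4}2^{n/2}\big)\), uniformly in \(W\).
\end{proposition}

\begin{IEEEproof}
We may assume that \(k\ge n/2\) and that \(n\) is large. Let \(I\) be an information set of \(W\), and put
\[
\phi=\sum_{i=1}^n(-1)^{v_i}=n-2|v|,\qquad \psi=\sum_{i\in I}(-1)^{v_i}.
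\]
Every character of \(W\) has mean \(0\) or \(1\). Hence \(\E\phi\ge0\) and \(\E\phi\psi\ge k\). The first inequality implies \(\E|\phi|\le2n\Prob(\phi>0)\). Since \(\psi\) is a sum of at most \(n\) independent signs, \(\Prob(|\psi|>3T)\le2n^{-4}\). Therefore
\[
\frac n2\le\E\phi\psi\le6nT\,\Prob(\phi>0)+2n^{-2},
\]
and so \(\Prob(|v|<k)\ge\Prob(\phi>0)\ge1/(13T)\). Thus the right side of \eqref{eq:linear}, which is at most \(2^k\), is positive only if \(2^{2k-n}<13T/8\).
\end{IEEEproof}

\section{Rate bounds via the difference distribution}
\label{sec:types}

We now consider codes of constant composition. To include separable codes, we allow the symbols to be vectors. Fix an alphabet \(\mathcal A=[0,q-1]^\ell\).

\begin{definition}
For a pmf \(P\) on \(\mathcal A\), let
\begin{equation}
\gamma(P)=\max_{(X,Y)}\ \min\Big\{\frac{\Ent(Y\mid X)}{2},\ \frac{\Ent(Y\mid X)+\Ent(X\mid X-Y)}{3}\Big\},
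\label{eq:gamma}
\end{equation}
where the maximum is over all joint distributions in which both \(X\) and \(Y\) have pmf \(P\).
\end{definition}

Let \(P_n\to P\), where \(P_n\) is a type with denominator \(n\). Let \(\Omega_n\subset\mathcal A^n\) be the set of words of type \(P_n\). These words all have the same Euclidean norm, so \eqref{eq:averaged} applies to \(\Omega_n\). Fix \(g>\gamma(P)\), and choose a prime \(Q\) with \(2^{gn}\le Q\le2^{gn+2}\). For large \(n\) we have \(Q\ge q\), and hence
\begin{equation}
B(\Omega_n)\ge\frac{|\Omega_n|}{Q}\big(1-8(q-1)^2\Sigma_n\big),
\qquad
\Sigma_n=\frac1{|\Omega_n|}\sum_{d\ne0}\min\Big\{\frac{\nu(d)}{Q^2},\frac{\nu(d)^2}{Q^3}\Big\}.
\label{eq:Sigma}
\end{equation}

\begin{lemma}
\label{lem:Sigma}
We have \(\Sigma_n\to0\) as \(n\to\infty\).
\end{lemma}

\begin{IEEEproof}
We use the standard estimates for type classes \cite[Ch.~2]{CsiszarKorner}. There are \(n^{O(1)}\) joint types on \(\mathcal A^2\). To each \(d\in\Omega_n-\Omega_n\), assign a joint type that is most frequent among the pairs \((x,y)\in\Omega_n^2\) with \(x-y=d\).

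Fix such a joint type, let \((X,Y)\) have this distribution, and put \(D=X-Y\). Every \(d\) assigned to it has the type of \(D\), so there are at most \(2^{n\Ent(D)}\) such vectors. Each of them satisfies
\[
\nu(d)\le n^{O(1)}\,2^{n\Ent(X\mid D)}.
\]
Moreover, \(|\Omega_n|\ge n^{-O(1)}2^{n\Ent(X)}\) and
\[
\Ent(D)+\Ent(X\mid D)=\Ent(X,Y)=\Ent(X)+\Ent(Y\mid X).
\]
The contribution of this joint type to \(\Sigma_n\) is therefore at most
\begin{equation}
n^{O(1)}\min\Big\{2^{n(\Ent(Y\mid X)-2g)},\ 2^{n(\Ent(Y\mid X)+\Ent(X\mid D)-3g)}\Big\}.
\label{eq:contribution}
\end{equation}

The expression maximized in \eqref{eq:gamma} is continuous on the compact set of all joint distributions. Hence \(\limsup_n\gamma(P_n)\le\gamma(P)\), and there is \(\varepsilon>0\) with \(\gamma(P_n)\le g-\varepsilon\) for all large \(n\). For these \(n\), \eqref{eq:contribution} is at most \(n^{O(1)}2^{-2\varepsilon n}\). Summing over joint types completes the proof.
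\end{IEEEproof}

Combining \eqref{eq:Sigma} with Lemma~\ref{lem:Sigma}, and letting \(g\) decrease to \(\gamma(P)\), gives a single-letter bound.

\begin{theorem}
\label{thm:types}
Let \(P\) be a pmf on \([0,q-1]^\ell\), and let \(\Omega_n\) be the type classes of a sequence of types converging to \(P\). Then
\[
\liminf_{n\to\infty}\frac1n\log B(\Omega_n)\ge\Ent(P)-\gamma(P).
\]
\end{theorem}

Keeping only the first term of the minimum in \eqref{eq:gamma} gives the square-root bound \(\Ent(P)/2\). Keeping only the second gives the random coding bound
\begin{equation}
R_{\mathrm{rc}}(P)=\Ent(P)-\frac13\max_{(X,Y)}\big[\Ent(Y\mid X)+\Ent(X\mid X-Y)\big].
\label{eq:rc}
\end{equation}
Theorem~\ref{thm:types} can exceed both because it uses the better term separately for each joint distribution.

\begin{corollary}
\label{cor:threshold}
Let \(X,Y\) be i.i.d.\ with pmf \(P\). If \(\Ent(X-Y)>\frac32\Ent(P)\), then the rate \(\Ent(P)-\gamma(P)\) in Theorem~\ref{thm:types} is strictly larger than \(\Ent(P)/2\).
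\end{corollary}

\begin{IEEEproof}
Let \((X',Y')\) attain the maximum in \eqref{eq:gamma}. If \(X'\) and \(Y'\) are dependent, the first term is less than \(\Ent(P)/2\). If they are independent, then
\[
\Ent(X'\mid X'-Y')=2\Ent(P)-\Ent(X-Y)<\Ent(P)/2,
\]
so the second term is less than \(\Ent(P)/2\). In both cases \(\gamma(P)<\Ent(P)/2\).
\end{IEEEproof}

\section{A lower bound for constant-weight \(B_2\) codes}
\label{sec:cw}

Let
\[
r_{B_2}^{\mathrm{cw}}(\alpha)=\limsup_{n\to\infty}\frac1n\log B\big(\{x\in\{0,1\}^n:|x|=\lfloor\alpha n\rfloor\}\big).
\]
We apply Theorem~\ref{thm:types} to the Bernoulli distribution with parameter \(\alpha\), and write \(R_{\mathrm{rc}}(\alpha)\) for \eqref{eq:rc}. Both bounds are unchanged when \(\alpha\) is replaced by \(1-\alpha\), so we assume \(0<\alpha<1/2\).

A joint distribution with the required marginals is determined by \(\xi\in[0,\alpha]\). The pairs \((1,0)\) and \((0,1)\) each have probability \(\xi\), while \((1,1)\) and \((0,0)\) have probabilities
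\[
u=\alpha-\xi,\qquad v=1-\alpha-\xi.
\]
Let \(\eta(x,y)=(x+y)\,h\big(x/(x+y)\big)\). This function is symmetric, and it is strictly increasing in each argument when both are positive. The two entropies in \eqref{eq:gamma} are
\[
f_1(\xi)=\Ent(Y\mid X)=\eta(u,\xi)+\eta(v,\xi),\qquad
f_2(\xi)=\Ent(X\mid X-Y)=\eta(u,v),
\]
with derivatives
\[
f_1'(\xi)=\log\frac{uv}{\xi^2},\qquad f_2'(\xi)=\log\frac{uv}{(u+v)^2}.
\]
Thus \(f_2\) is strictly decreasing, and \(f_1\) is strictly increasing on \([0,\xi_1]\), where \(\xi_1=\alpha(1-\alpha)\). The derivative of \(f_1+f_2\) has the sign of
\[
uv-\xi(u+v)=3\xi^2-2\xi+\xi_1.
\]
This quadratic is negative at \(\xi_1\), and its larger root exceeds \(1/2\). Hence \(f_1+f_2\) attains its maximum at
\[
\xi_0=\frac{1-\sqrt{1-3\xi_1}}{3}<\xi_1
\]
and is strictly decreasing on \([\xi_0,\alpha]\).

\begin{lemma}
\label{lem:crossing}
The equation \(f_1(\xi)=2f_2(\xi)\) has a unique solution \(\xi_\alpha\) in \([0,\xi_1]\), and \(\xi_0<\xi_\alpha<\xi_1\).
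\end{lemma}

\begin{IEEEproof}
The function \(f_1-2f_2\) is continuous and strictly increasing on \([0,\xi_1]\), so it suffices to find its signs at \(\xi_0\) and \(\xi_1\). At \(\xi_0\) we have \(\xi_0=uv/(u+v)<\min\{u,v\}\). Both terms of \(f_1(\xi_0)\) are then smaller than \(\eta(u,v)\), and so \(f_1(\xi_0)<2f_2(\xi_0)\).

At \(\xi_1\) we use the inequalities
\[
4p(1-p)\le h(p)\le2\sqrt{p(1-p)},\qquad 0\le p\le1;
\]
see \cite{Topsoe}. The left one is strict for \(0<p<1/2\), because \(1-h\big(\frac{1-t}2\big)=\sum_{j\ge1}c_jt^{2j}\) with positive coefficients of sum \(1\). The right one says that \(\eta(x,y)\le2\sqrt{xy}\). Hence
\[
2f_2(\xi_1)=2\eta\big(\alpha^2,(1-\alpha)^2\big)\le4\alpha(1-\alpha)<h(\alpha)=f_1(\xi_1).
\]
\end{IEEEproof}

At \(\xi_\alpha\), both terms of the minimum in \eqref{eq:gamma} equal \(f_2(\xi_\alpha)\). The first term is smaller for \(\xi<\xi_\alpha\), and the second is smaller for \(\xi>\xi_\alpha\). Therefore \(\gamma(P)=f_2(\xi_\alpha)\). Lemma~\ref{lem:crossing} also gives
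\[
\gamma(P)<\frac{f_1(\xi_1)}2=\frac{h(\alpha)}2,\qquad
\gamma(P)<\frac{f_1(\xi_0)+f_2(\xi_0)}3=h(\alpha)-R_{\mathrm{rc}}(\alpha).
\]
Writing out \(f_1\) and \(f_2\), we arrive at the following statement.

\begin{theorem}
\label{thm:cw}
Let \(\alpha\in(0,1)\) with \(\alpha\ne1/2\). Let \(\xi_\alpha\) be the unique solution in \((0,\alpha(1-\alpha))\) of
\[
\alpha\,h\Big(\frac\xi\alpha\Big)+(1-\alpha)\,h\Big(\frac{\xi}{1-\alpha}\Big)=2(1-2\xi)\,h\Big(\frac{\alpha-\xi}{1-2\xi}\Big).
\]
Then
\[
r_{B_2}^{\mathrm{cw}}(\alpha)\ge h(\alpha)-(1-2\xi_\alpha)\,h\Big(\frac{\alpha-\xi_\alpha}{1-2\xi_\alpha}\Big)
>\max\Big\{\frac{h(\alpha)}2,\ R_{\mathrm{rc}}(\alpha)\Big\}.
\]
\end{theorem}

\section{A lower bound for \(\bar2\)-separable codes}
\label{sec:sep}

A code \(C\subset[0,q-1]^n\) is \(\bar2\)-separable if, for \(x,y\in C\) not necessarily distinct, the sets \(\{x_1,y_1\},\dots,\{x_n,y_n\}\) determine \(\{x,y\}\). Let \(R_s(q)\) be the upper limit of \(\frac1n\log_q|C|\) for the largest such codes. If the symbols are replaced by the \(q\) unit vectors of \(\Z^q\), separability becomes exactly the \(B_2\) property. We may thus apply Theorem~\ref{thm:types} with \(P\) uniform on the unit vectors. Assume \(q\ge3\), and let
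\[
H_q(\delta)=\frac{h(\delta)+\delta\log(q-1)}{\log q}
\]
be the \(q\)-ary entropy function.

Consider a joint distribution with \(\Prob(X\ne Y)=\delta\). Fano's inequality gives \(\Ent(Y\mid X)\le H_q(\delta)\log q\). A nonzero difference of unit vectors determines both vectors, so \(\Ent(X\mid X-Y)\le(1-\delta)\log q\). Hence
\begin{equation}
\frac{\gamma(P)}{\log q}\le\max_{0\le\delta\le1}\min\Big\{\frac{H_q(\delta)}2,\frac{\Phi(\delta)}3\Big\},
\qquad \Phi(\delta)=H_q(\delta)+1-\delta.
\label{eq:sep-gamma}
\end{equation}
Put \(\theta_q=(q-1)/(2q-1)<1/2\), and let \(\mathrm{KL}\) denote binary relative entropy in nats. Expanding the logarithms shows that
\begin{equation}
\Phi(\delta)=\log_q(2q-1)-\frac{\mathrm{KL}(\delta\,\|\,\theta_q)}{\ln q}.
\label{eq:Phi}
\end{equation}
In particular, \(\Phi\) is decreasing on \([1/2,1]\).

The function \(H_q\) increases strictly to \(1\) on \([0,1-1/q]\). Thus \(H_q(\delta)-2(1-\delta)\) is negative at \(1/2\), is positive at \(1-1/q\), and has a unique zero \(\delta_q\) between these points. At \(\delta_q\), both terms of the minimum in \eqref{eq:sep-gamma} equal \(1-\delta_q\). The first is smaller to the left of \(\delta_q\), and the second is smaller to the right. So \(\gamma(P)\le(1-\delta_q)\log q\). Together with \(\delta_q=1-\Phi(\delta_q)/3\) and \eqref{eq:Phi}, this proves our last result.

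\begin{theorem}
\label{thm:sep}
For \(q\ge3\), let \(\delta_q\) be the unique solution of \(H_q(\delta)=2(1-\delta)\) in \((1/2,1-1/q)\). Then
\[
R_s(q)\ge\delta_q=1-\frac13\log_q(2q-1)+\frac{\mathrm{KL}(\delta_q\,\|\,\theta_q)}{3\ln q},
\]
where \(\theta_q=(q-1)/(2q-1)\), and the last term is positive.
\end{theorem}

\section{Numerical values and comparison with known bounds}
\label{sec:numerics}

\subsection{Constant-weight codes}

The construction of Sima et al.\ \cite{Sima} transfers an integer Sidon set to a subset of the words of given weight, and its rate is at most \(h(\alpha)/2\). The rate \(h(\alpha)/2\) itself follows from \cite{KSS}. Table~\ref{tab:cw} compares these bounds and \eqref{eq:rc} with Theorem~\ref{thm:cw}. At small weights random coding already exceeds the square-root bound, as one expects from the work of Frankl and F\"uredi \cite{FranklFuredi} on union-free families of fixed weight. Near \(\alpha=1/2\) it does not. Theorem~\ref{thm:cw} improves on both bounds throughout \(0<\alpha<1/2\).

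\begin{table}[ht]
\centering
\caption{Lower bounds on \(r_{B_2}^{\mathrm{cw}}(\alpha)\), rounded down.}
\label{tab:cw}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & \(\alpha=0.05\) & \(0.1\) & \(0.2\) & \(0.3\)\\
\midrule
Theorem~\ref{thm:cw} & \textbf{0.160} & \textbf{0.254} & \textbf{0.375} & \textbf{0.446}\\
Random coding \eqref{eq:rc} & 0.158 & 0.249 & 0.364 & 0.429\\
Square-root bound \cite{KSS} & 0.143 & 0.234 & 0.360 & 0.440\\
Sima et al.\ \cite{Sima} & 0.108 & 0.166 & 0.232 & 0.258\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Separable codes}

Improving on Gao and Ge \cite{GaoGe}, Gu, Fan, and Miao \cite{GuFanMiao} proved that \(R_s(q)\ge1-\frac13\log_q(2q-1)\). Theorem~\ref{thm:sep} is strictly stronger for every \(q\ge3\). For \(q\ge5\), the bound of Qian, Wang, and Ge \cite[Theorem~III.3]{QianWangGe} adds to that of \cite{GuFanMiao} the term
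\[
\Delta_q=\frac19\log_q\Big(\frac{q-1}4\Big)\log_q\Big(\frac{2q-1}{2q-2}\Big).
\]

We check that our additional term is always larger. Since \(\Delta_5=0\), let \(q\ge6\). The inequalities \(\ln(1+x)\le x\) and \(\ln x\le x/\mathrm e\) give
\[
18\,\Delta_q\ln q\le\frac{\ln((q-1)/4)}{(q-1)\ln q}\le\frac1{4\mathrm e\ln6}<0.052.
\]
From \(H_q(\delta)\le\delta+1/\log q\) we get \(\delta_q\ge\frac23-\frac1{3\log q}\). For \(q\ge10\) this gives \(\delta_q>0.566\), while \(\theta_q<1/2\). For \(6\le q\le9\) it gives \(\delta_q>0.537\), while \(\theta_q\le8/17<0.471\). In both cases \(\delta_q-\theta_q>0.066\), and Pinsker's inequality yields
\[
6\,\mathrm{KL}(\delta_q\,\|\,\theta_q)\ge12\,(0.066)^2>0.052>18\,\Delta_q\ln q,
\]
as required. Some values are listed in Table~\ref{tab:sep}.

\begin{table}[ht]
\centering
\caption{Lower bounds on \(R_s(q)\), rounded down.}
\label{tab:sep}
\renewcommand{\arraystretch}{1.2}
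\begin{tabular}{@{}lccccc@{}}
\toprule
 & \(q=3\) & \(4\) & \(5\) & \(8\) & \(16\)\\
\midrule
Theorem~\ref{thm:sep} & \textbf{0.5206} & \textbf{0.5378} & \textbf{0.5495} & \textbf{0.5692} & \textbf{0.5898}\\
Qian--Wang--Ge \cite{QianWangGe} & -- & -- & 0.5449 & 0.5668 & 0.5877\\
Gu--Fan--Miao \cite{GuFanMiao} & 0.5116 & 0.5321 & 0.5449 & 0.5659 & 0.5871\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{Lindstrom69}
B.~Lindstr\"om, ``Determination of two vectors from the sum,'' \emph{J. Combin. Theory}, vol.~6, pp.~402--407, 1969.

\bibitem{CLZ}
G.~Cohen, S.~Litsyn, and G.~Z\'emor, ``Binary \(B_2\)-sequences: a new upper bound,'' \emph{J. Combin. Theory Ser. A}, vol.~94, pp.~152--155, 2001.

\bibitem{Lindstrom72}
B.~Lindstr\"om, ``On \(B_2\)-sequences of vectors,'' \emph{J. Number Theory}, vol.~4, pp.~261--265, 1972.

\bibitem{GuFanMiao}
Y.~Gu, J.~Fan, and Y.~Miao, ``Improved bounds for separable codes and \(B_2\) codes,'' \emph{IEEE Commun. Lett.}, vol.~24, pp.~15--19, 2020.

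\bibitem{Wang}
X.~Wang, ``Improved upper bounds for parent-identifying set systems and separable codes,'' \emph{Des. Codes Cryptogr.}, vol.~89, 2021.

\bibitem{DellaFioreDalai}
S.~Della Fiore and M.~Dalai, ``A note on \(\bar2\)-separable codes and \(B_2\) codes,'' \emph{Discrete Math.}, vol.~345, art.~112751, 2022.

\bibitem{DellaFiore}
S.~Della Fiore, ``Sharper upper bounds for \(q\)-ary and constant-weight \(B_2\) codes,'' arXiv:2603.27639, 2026.

\bibitem{Sima}
J.~Sima, Y.-H.~Li, I.~Shomorony, and O.~Milenkovic, ``On constant-weight binary \(B_2\)-sequences,'' arXiv:2303.12990, 2023.

\bibitem{KSS}
J.~Koml\'os, M.~Sulyok, and E.~Szemer\'edi, ``Linear problems in combinatorial number theory,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~26, pp.~113--121, 1975.

\bibitem{BailleulRiblet}
A.~Bailleul and R.~Riblet, ``On the largest Sidon subset in a finite subset of \(\mathbb R^N\),'' arXiv:2605.03181, 2026.

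\bibitem{PachZakharov}
J.~Pach and D.~Zakharov, ``Ruzsa's problem on bi-Sidon sets,'' arXiv:2409.03128, 2024.

\bibitem{GaoGe}
F.~Gao and G.~Ge, ``New bounds on separable codes for multimedia fingerprinting,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~5257--5262, 2014.

\bibitem{QianWangGe}
B.~Qian, X.~Wang, and G.~Ge, ``Improved lower bounds for secure codes and related structures,'' arXiv:2108.07987, 2021.

\bibitem{Ruzsa}
I.~Z.~Ruzsa, ``Solving a linear equation in a set of integers I,'' \emph{Acta Arith.}, vol.~65, pp.~259--282, 1993.

\bibitem{EberhardManners}
S.~Eberhard and F.~Manners, ``The apparent structure of dense Sidon sets,'' arXiv:2107.05744, 2021.

\bibitem{CsiszarKorner}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{Topsoe}
F.~Tops{\o}e, ``Bounds for entropy and divergence for distributions over a two-element set,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~2, no.~2, art.~25, 2001.

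\bibitem{FranklFuredi}
P.~Frankl and Z.~F\"uredi, ``Union-free families of sets and equations over fields,'' \emph{J. Number Theory}, vol.~23, pp.~210--218, 1986.

\end{thebibliography}

\end{document}
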